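\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\intdim}{\mathrm{intdim}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\lev}{\mathrm{l}}
\newcommand{\pp}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bpsi}{\bm{\psi}}

\title{Sparsification with multi-type spanning forests:\\
a short proof by convexity}
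\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fanuel and Bardenet showed that a logarithmic number of random multi-type
spanning forests suffices to sparsify a regularized magnetic Laplacian. Their
result rests on a matrix Chernoff bound with intrinsic dimension for
determinantal point processes. We give a short proof of both results, with
smaller constants. When a projective determinantal process is conditioned to
contain a given point, the marginals of what remains decrease by a probability
vector. Jensen's inequality, applied to this vector, replaces all the estimates
on matrix martingale increments in the original proof. The only trace
inequalities needed are the convexity of the trace exponential and the
Golden--Thompson inequality. We also show that the original sparsification
statement needs a restriction, implicit in its proof, when the regularization
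is very strong, and we give a version that holds without restriction.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Take a connected graph with $n\geq 2$ nodes and $m$ edges, in which every
oriented edge $e=uv$ carries a weight $w_e>0$ and a phase
$\phi_{uv}=\overline{\phi_{vu}}$ of modulus one. After fixing an orientation of
each edge, the \emph{magnetic Laplacian} reads
\[
  \Delta=\sum_{e}\bb_e\bb_e^*,\qquad
  \bb_e=\sqrt{w_e}\,(\be_u-\phi_{uv}\be_v).
\]
Throughout, $q\geq 0$ is such that $\Delta+q\I$ is invertible. This is the case
if $q>0$ or if the connection $\phi$ is non-trivial. In order to precondition
linear systems in $\Delta+q\I$, \citet{FB22} draw independent \emph{multi-type
spanning forests} (MTSFs) $\calF_1,\dots,\calF_t$ from a determinantal point
process (DPP), recalled in Section~\ref{sec:dpp}, and form
\begin{equation}\label{eq:sparsifier}
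  \widetilde\Delta_t=\frac1t\sum_{\ell=1}^t\sum_{e\in\calF_\ell}
  \frac{\bb_e\bb_e^*}{\lev(e)},\qquad \lev(e)=\Pr(e\in\calF_1).
\end{equation}
Let $\deff=\Tr(\Delta(\Delta+q\I)^{-1})$ and
$\kappa=\|\Delta(\Delta+q\I)^{-1}\|_{\op}$. Their main result
\citep[Theorem~1]{FB22} asserts, for $\epsilon,\delta\in(0,1)$, that
\begin{equation}\label{eq:goal}
  (1-\epsilon)(\Delta+q\I)\preceq\widetilde\Delta_t+q\I
  \preceq(1+\epsilon)(\Delta+q\I)
\end{equation}
holds with probability at least $1-\delta$ as soon as
\begin{equation}\label{eq:FB}
  t\geq\frac{37\kappa}{\epsilon^2}
  \left(2\log\Big(\frac{4\deff}{\delta\kappa}\Big)\vee\sqrt3\right).
\end{equation}
The difficulty is that the edges within one forest are dependent. This paper
gives a simpler way of handling that dependence.

\subsection{Outline and contributions}

Section~\ref{sec:related} reviews the existing proofs, and
Section~\ref{sec:dpp} collects what we need about DPPs.

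\paragraph*{Statistical guarantees.}
In Section~\ref{sec:guarantee}, we obtain \eqref{eq:goal} with probability at
least $1-\delta$, for every $\epsilon>0$, under the condition
\begin{equation}\label{eq:ours}
  t\geq\frac{8\kappa+6\epsilon}{\epsilon^2}
  \log\Big(\frac{2\deff}{\delta\kappa}\Big).
\end{equation}

\paragraph*{A short proof of the tail bound.}
Our main contribution is the proof in Section~\ref{sec:tail}. It establishes a
tail bound that contains the Chernoff bound of \citet[Theorem~2]{FB22}. All the
dependence is dealt with in Lemma~\ref{lem:laplace}, by an induction whose step
is one application of Jensen's inequality. We never estimate the norm or the
square of a martingale increment.

\paragraph*{The range of the tolerance.}
The proof of \citet[Theorem~1]{FB22} uses a Chernoff bound valid for relative
errors in $(0,1]$, and applies it with relative error $\epsilon/\kappa$. It
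therefore covers $\epsilon\leq\kappa$. Since \eqref{eq:FB} implies
\eqref{eq:ours} whenever $\epsilon\leq 11\kappa$, we recover their theorem, with
its constants, on a larger range. This range contains every $\epsilon\in(0,1)$
if $q\leq10\|\Delta\|_{\op}$. Some restriction is unavoidable: in
Appendix~\ref{app:counter}, we show that \eqref{eq:FB} is \emph{not} sufficient
when $\kappa$ is much smaller than $\epsilon$. In that regime, \eqref{eq:ours}
is a corrected condition.

\subsection{Limitations}

Our constants are not optimal, and sharper ones are available from the deeper
methods of \citet{Ercan26}. Like \citet{FB22}, we suppose that the leverage
scores $\lev(e)$ are known and that the forests are exact samples. Sampling
algorithms are not discussed.

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$ and $a\vee b=\max\{a,b\}$. The vectors $\be_i$ form
the canonical basis, $A^*$ is the conjugate transpose of $A$, and $\preceq$ is
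the Loewner order on Hermitian matrices. The intrinsic dimension of a non-zero
$M\succeq0$ is $\intdim(M)=\Tr(M)/\|M\|_{\op}\geq1$. Projectors are always
orthogonal.

\section{Related work}\label{sec:related}

Sparsifiers built from independent edges, drawn according to their leverage
scores, go back to \citet{SS11}. For the combinatorial Laplacian, \citet{KS18}
proved that $\mathcal{O}(\epsilon^{-2}\log^2n)$ random spanning trees are
enough, and \citet*{KKS22} removed one logarithm.

The argument of \citet{KKS22} is the closest to ours. They bound the matrix
Laplace transform by induction on the number of points, conditioning on a
uniformly chosen point of the sample and using the Golden--Thompson inequality
in the manner of \citet{AW02}. We borrow this induction scheme. To carry out the
induction step, they bound the norm and the second moment of a martingale
increment through $\ell_\infty$-independence and an averaged variant of it. They
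then insert these bounds in a second-order estimate of $\exp(A-B)$ for
non-commuting $A$ and $B$. \citet{FB22} take the same route, to which they add
the intrinsic dimension and a dilation due to \citet{Lyons03}; we keep both
additions. \citet{AK25} refine the method of \citet{KKS22} into a Bernstein
inequality, with the same variance proxy as in Theorem~\ref{thm:tail} below and
the ambient dimension as a prefactor. What is new here is the induction step,
which needs neither the increment bounds nor the second-order estimate.

Recently, \citet{Ercan26} obtained matrix Chernoff bounds with the constants of
the independent case for Lorentzian laws, a class that includes projective DPPs.
That proof first establishes a contraction of matrix entropy, from Klein's
inequality, Lieb's three-matrix inequality, the signature of Lorentzian Hessians
and a chain rule. An entropy--trace duality then turns the contraction into a
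bound on the Laplace transform. Its conclusions are stronger and more general
than ours, while our proof uses none of these tools.

Finally, our passage from the Laplace transform to a tail bound with intrinsic
dimension follows \citet{HKZ12}, \citet{Minsker17} and
\citet[Chapter~7]{Tropp15}; see \citet{MR26} for recent developments. We use the
even part, $\cosh x-1$, of their test function $e^x-x-1$.

\section{Spanning forests and determinantal point processes}\label{sec:dpp}

\subsection{A DPP on the edges}

\begin{definition}[Discrete DPP]
Let $K$ be an $m\times m$ Hermitian matrix with $0\preceq K\preceq\I$. A random
subset $\pp$ of $[m]$ has law $\DPP(K)$ if
$\Pr(\calS\subseteq\pp)=\det K_{\calS\calS}$ for every $\calS\subseteq[m]$. The
process is \emph{projective} if $K$ is a projector.
\end{definition}

Such a law exists for every such $K$ \citep{Lyons03}, and it is unique by
inclusion--exclusion. Two properties are immediate from the definition.
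Restricting a DPP to a subset of $[m]$ restricts its kernel, and the disjoint
union of independent DPPs is a DPP with block diagonal kernel.

Let $\Psi$ be the $n\times m$ matrix with columns
$\bpsi_e=(\Delta+q\I)^{-1/2}\bb_e$. The forests in \eqref{eq:sparsifier} have
law $\DPP(\Psi^*\Psi)$. The kernel $\Psi^*\Psi$ has the same non-zero
eigenvalues as
\begin{equation}\label{eq:M}
  \Psi\Psi^*=\sum_e\bpsi_e\bpsi_e^*=\Delta(\Delta+q\I)^{-1}\preceq\I,
\end{equation}
and its diagonal entries are $\lev(e)=\|\bpsi_e\|_2^2>0$. The samples are MTSFs,
that is, spanning subgraphs with at most one cycle per connected component
\citep{Kenyon19}, although our proofs do not use this description.

\subsection{Conditioning a projective DPP on one point}

The next fact is classical \citep{ST03}, and underlies the sampler of
\citet*{HKPV06}.

\begin{fact}\label{fact:cond}
Let $\pp\sim\DPP(K)$, where $K$ is a projector of rank $k$. Then $|\pp|=k$
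almost surely. If $K_{ii}>0$, then $K^{(i)}=K-K\be_i\be_i^*K/K_{ii}$ is a
projector of rank $k-1$ and, given $i\in\pp$, the set $\pp\setminus\{i\}$ has
law $\DPP(K^{(i)})$.
\end{fact}

\begin{proof}
Minors of $K$ of order larger than $k$ vanish, so $|\pp|\leq k$, while
$\E|\pp|=\Tr K=k$. Since $\|K\be_i\|_2^2=K_{ii}$, the matrix $K-K^{(i)}$ is the
projector onto a line in the range of $K$, which gives the second claim. Lastly,
the $i$-th row of $K^{(i)}$ is zero, and for $\calS\not\ni i$ the Schur
complement formula gives
$\det K_{\calS\cup\{i\},\calS\cup\{i\}}=K_{ii}\det K^{(i)}_{\calS\calS}$.
\end{proof}

\section{Statistical guarantees for a batch of MTSFs}\label{sec:guarantee}

\begin{theorem}[Sparsification]\label{thm:main}
Let $\epsilon>0$ and $\delta\in(0,1)$, and let $\calF_1,\dots,\calF_t$ be
independent with law $\DPP(\Psi^*\Psi)$. If
\[
  t\geq\frac{8\kappa+6\epsilon}{\epsilon^2}
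  \log\Big(\frac{2\deff}{\delta\kappa}\Big),
\]
then \eqref{eq:goal} holds with probability at least $1-\delta$. In particular,
\eqref{eq:FB} is sufficient whenever $\epsilon\leq11\kappa$.
\end{theorem}

As in \citet{FB22}, this follows by applying a tail bound, here
Theorem~\ref{thm:tail}, to the whole batch.

\begin{proof}
The set $\pp=\{(\ell,e):e\in\calF_\ell\}$ is a DPP on $[t]\times[m]$ that
contains $(\ell,e)$ with probability $\lev(e)$. Put
$Y_{\ell,e}=\bpsi_e\bpsi_e^*/(t\,\lev(e))$. The centered sum is
\[
  U=\sum_{(\ell,e)\in\pp}Y_{\ell,e}-\Psi\Psi^*
   =(\Delta+q\I)^{-1/2}(\widetilde\Delta_t-\Delta)(\Delta+q\I)^{-1/2},
\]
so \eqref{eq:goal} is equivalent to $\|U\|_{\op}\leq\epsilon$. Each
$tY_{\ell,e}$ is a projector of rank one. Hence $\|Y_{\ell,e}\|_{\op}=1/t$ and
$\sum_{\ell,e}\lev(e)Y_{\ell,e}^2=\Psi\Psi^*/t$. By \eqref{eq:M},
Theorem~\ref{thm:tail} applies with $r=1/t$, $v=\kappa/t$ and $D=\deff/\kappa$,
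and gives
\[
  \Pr\big[\|U\|_{\op}\geq\epsilon\big]\leq\frac{2\deff}{\kappa}
  \exp\Big(-\frac{t\epsilon^2}{8\kappa+6\epsilon}\Big)\leq\delta .
\]
For the last claim, note that $8\kappa+6\epsilon\leq74\kappa$ when
$\epsilon\leq11\kappa$.
\end{proof}

\section{A matrix tail bound with intrinsic dimension}\label{sec:tail}

\begin{theorem}[Bernstein bound for DPPs]\label{thm:tail}
Let $\pp\sim\DPP(K)$ on $[m]$, and let $Y_1,\dots,Y_m$ be $d\times d$ Hermitian
matrices with $\|Y_i\|_{\op}\leq r$, where $r>0$. Define
\[
  U=\sum_{i\in\pp}Y_i-\E\Big[\sum_{i\in\pp}Y_i\Big],\qquad
  V=\sum_{i=1}^mK_{ii}Y_i^2,
\]
and let $v>0$ and $D\geq1$ satisfy $\|V\|_{\op}\leq v$ and $\Tr V\leq Dv$. Then,
for all $s>0$,
\[
  \Pr\big[\|U\|_{\op}\geq s\big]\leq 2D\exp\Big(-\frac{s^2}{8v+6rs}\Big).
\]
\end{theorem}

To recover the Chernoff form, suppose that $0\preceq Y_i\preceq r\I$ and
$\E[\sum_{i\in\pp}Y_i]\preceq M$ with $M\neq0$. Then $V\preceq rM$, so we may
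take $v=r\|M\|_{\op}$ and $D=\intdim(M)$. For $\varepsilon\in(0,1]$, we get
\[
  \Pr\big[\|U\|_{\op}\geq\varepsilon\|M\|_{\op}\big]
  \leq2\,\intdim(M)\exp\Big(-\frac{\varepsilon^2\|M\|_{\op}}{14\,r}\Big).
\]
This implies \citet[Theorem~2]{FB22}, whose right-hand side has $74$ in place of
$14$ and an additional factor $1+3\cdot37^2r^2/(\|M\|_{\op}^2\varepsilon^4)$.

\subsection{Proof outline}

Section~\ref{sec:laplace} bounds the matrix Laplace transform under a condition
that involves one index at a time. Section~\ref{sec:scalar} checks this
condition by a scalar computation, and Section~\ref{sec:markov} concludes with
Markov's inequality. We use two textbook properties of the function
\[
  \Phi(H)=\Tr e^{H}
\]
on Hermitian matrices. First, $\Phi$ is convex, being the maximum over
orthonormal bases $(\bm u_j)$ of the convex functions
$H\mapsto\sum_j\exp(\bm u_j^*H\bm u_j)$. Second, it satisfies the
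Golden--Thompson inequality $\Phi(H+A)\leq\Tr(e^He^A)$ for all Hermitian $H$ and
$A$ \citep{Golden65,Thompson65}.

\subsection{Bounding the matrix Laplace transform by convexity}
\label{sec:laplace}

\begin{lemma}\label{lem:laplace}
Let $\pp\sim\DPP(K)$ on $[m]$, and let $A_i$ and $G_i$ be $d\times d$ Hermitian
matrices such that $e^{2A_i}+e^{-2G_i}\preceq2\I$ for all $i\in[m]$. Then, for
every Hermitian $H$,
\begin{equation}\label{eq:laplace}
  \E\,\Phi\Big(H+\sum_{j\in\pp}A_j-\sum_{j=1}^mK_{jj}G_j\Big)\leq\Phi(H).
\end{equation}
\end{lemma}

\begin{proof}
By the Golden--Thompson inequality, for all $i$ and $H$,
\begin{equation}\label{eq:twopoint}
  \Phi(H+2A_i)+\Phi(H-2G_i)\leq\Tr\big(e^H(e^{2A_i}+e^{-2G_i})\big)\leq2\Phi(H).
\end{equation}

\emph{Projective case.}
Let $K$ be a projector. We argue by induction on its rank $k$, for all $H$ at
once. If $k=0$, both sides of \eqref{eq:laplace} are equal. Let $k\geq1$. Below,
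$i$ ranges over the indices with $K_{ii}>0$; the other rows and columns of $K$
are zero. Put
\[
  P_{ij}=K_{jj}-K^{(i)}_{jj}=|K_{ij}|^2/K_{ii}\geq0 .
\]
Since $K^2=K=K^*$, we have
\begin{equation}\label{eq:markov}
  \sum_jP_{ij}=1\qquad\text{and}\qquad\sum_iK_{ii}P_{ij}=K_{jj}.
\end{equation}
Let $S$ be the random matrix inside $\Phi$ on the left of \eqref{eq:laplace}. On
the event $i\in\pp$,
\[
  S=\Big(H+A_i-\sum_jP_{ij}G_j\Big)
    +\sum_{j\in\pp\setminus\{i\}}A_j-\sum_jK^{(i)}_{jj}G_j .
\]
By Fact~\ref{fact:cond}, the induction hypothesis applies conditionally on this
event. Combining it with Jensen's inequality, for the weights $1/2$ and
$(P_{ij}/2)_j$, we find
\[
  \E[\Phi(S)\mid i\in\pp]
  \leq\Phi\Big(H+A_i-\sum_jP_{ij}G_j\Big)
  \leq\frac12\Phi(H+2A_i)+\frac12\sum_jP_{ij}\Phi(H-2G_j).
\]
We now use, in this order, that $|\pp|=k$, the second identity in
\eqref{eq:markov}, and \eqref{eq:twopoint} with $\sum_iK_{ii}=k$:
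\[
  \E\,\Phi(S)=\sum_i\frac{K_{ii}}{k}\,\E[\Phi(S)\mid i\in\pp]
  \leq\sum_i\frac{K_{ii}}{k}\,\frac{\Phi(H+2A_i)+\Phi(H-2G_i)}{2}
  \leq\Phi(H).
\]

\emph{General case.}
We use the dilation of \citet{Lyons03}. Since $R=(K-K^2)^{1/2}$ commutes with
$K$, the matrix
\[
  K'=\begin{pmatrix}K&R\\R&\I-K\end{pmatrix}
\]
is a projector. If $\pp'\sim\DPP(K')$, then $\pp'\cap[m]\sim\DPP(K)$. The
projective case, applied to $\pp'$ with $A_j=G_j=0$ for $j>m$, is exactly
\eqref{eq:laplace}.
\end{proof}

\subsection{A scalar inequality}\label{sec:scalar}

We shall take $G_i$ to be a polynomial in $A_i$, so that the hypothesis of
Lemma~\ref{lem:laplace} can be checked on the eigenvalues of $A_i$.

\begin{lemma}\label{lem:scalar}
Let $0<\rho<1/3$ and $c=2/(1-3\rho)$. Then $e^{2a}+e^{-2(a+ca^2)}\leq2$ for all
$a\in[-\rho,\rho]$.
\end{lemma}

\begin{proof}
Put $z=e^{2a}-1$. Since $j!\geq2^{j-1}$, the exponential series gives
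$|z|\leq2|a|/(1-|a|)<1$. Therefore
\[
  \frac1{1-z^2}=1+\frac{z^2}{1-z^2}
  \leq1+\frac{4a^2}{(1-3|a|)(1+|a|)}\leq1+2ca^2\leq e^{2ca^2}.
\]
Thus $e^{-2ca^2}\leq1-z^2=e^{2a}(2-e^{2a})$, and we divide by $e^{2a}$.
\end{proof}

\subsection{From the Laplace transform to the tail}\label{sec:markov}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Set
\[
  \theta=\frac{s}{4v+3rs},\qquad c=\frac{2}{1-3\theta r},\qquad
  \gamma=\frac{s^2}{8v+6rs},
\]
so that $\theta r<1/3$, $c\theta^2=\gamma/v$ and $\theta s=2\gamma$. We must
show that $\Pr[\|U\|_{\op}\geq s]\leq2De^{-\gamma}$. As $D\geq1$, we may assume
that $e^\gamma\geq2$.

For either choice of sign, let $A_i=\pm\theta Y_i$ and $G_i=A_i+cA_i^2$. By
Lemma~\ref{lem:scalar} with $\rho=\theta r$, these matrices satisfy the
hypothesis of Lemma~\ref{lem:laplace}. With $H=c\theta^2V$, inequality
\eqref{eq:laplace} reads $\E\Tr e^{\pm\theta U}\leq\Tr e^{\gamma V/v}$.
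Averaging over the two signs and subtracting $\Tr\I$, we get
\[
  \E\Tr\big(\cosh(\theta U)-\I\big)\leq\Tr\big(e^{\gamma V/v}-\I\big)
  \leq(e^\gamma-1)\frac{\Tr V}{v}\leq D(e^\gamma-1),
\]
where we used $e^{\gamma x}-1\leq(e^\gamma-1)x$ for $x\in[0,1]$. The trace on
the left is non-negative. When $\|U\|_{\op}\geq s$, it is at least
\[
  \cosh(2\gamma)-1\geq\tfrac12e^{2\gamma}-1\geq\tfrac12e^\gamma(e^\gamma-1).
\]
Markov's inequality now yields $\Pr[\|U\|_{\op}\geq s]\leq2De^{-\gamma}$.
\end{proof}

\section{Discussion}

The proof rests on \eqref{eq:markov}, which says that $P$ is a Markov kernel
that preserves the law of a uniformly chosen point of $\pp$. Revealing a point
adds one matrix $A_i$ and removes an average of the matrices $G_j$, and the
indices $i$ and $j$ have the same law. Convexity separates the two
contributions, so that matrices attached to different indices are never
multiplied together.

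Determinants play a small role in the induction. For any point process with
exactly $k$ points, put
\[
  P_{ij}=\Pr(j\in\pp)-\Pr(j\in\pp\setminus\{i\}\mid i\in\pp).
\]
The rows of $P$ sum to $k-(k-1)=1$, and $\Pr(i\in\pp)P_{ij}$ is symmetric in $i$
and $j$, so \eqref{eq:markov} holds with $\Pr(i\in\pp)$ in place of $K_{ii}$.
Only the sign of $P_{ij}$ requires an assumption. Consequently,
Theorem~\ref{thm:tail} holds, with the same proof, for every process of fixed
cardinality whose points are pairwise negatively correlated, and remain so after
conditioning on the presence of any set of points.

\appendix

\section{A counterexample for very large $q$}\label{app:counter}

We show that \eqref{eq:FB} alone does not guarantee \eqref{eq:goal} with
probability $1-\delta$ for all $\epsilon\in(0,1)$. Take two nodes joined by one
edge of weight one. Then $\Delta$ has eigenvalues $0$ and $2$, and
$\lev(e)=\deff=\kappa=2/(2+q)$. Choose
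\[
  q=19998,\qquad\text{so that }\kappa=10^{-4},\qquad
  \epsilon=\tfrac12,\qquad\delta=\kappa/2 .
\]
The right-hand side of \eqref{eq:FB} equals $296\,\kappa\log(8/\kappa)<0.35$, so
$t=1$ is allowed. With probability $\kappa>\delta$, the edge is sampled and
$\widetilde\Delta_1=\Delta/\kappa$. The largest eigenvalue of
$\widetilde\Delta_1+q\I$ is then $39998$, whereas that of
$(1+\epsilon)(\Delta+q\I)$ is $30000$, so \eqref{eq:goal} fails. Since
$\kappa\log(8/\kappa)\to0$ as $q\to\infty$, the same example rules out any other
absolute constant in place of $37$.

\end{document}
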